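# On the Worst-Case Convergence Rate of the Proximal Gradient Method for Nonconvex Quadratic Problems with a Sparse Group Lasso Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic function plus the sparse group Lasso penalty. The local error bound behind linear convergence of the Proximal Gradient Method (PGM) is known for least squares losses, and for arbitrary quadratics if the penalty is polyhedral. We show that it fails for indefinite quadratics with group norms, and we measure the failure. For $n$ variables and $s$ penalized groups of size at least two, write the worst Łojasiewicz exponent at a stationary point as $1-1/N^*$. We prove that $N^*=4$ for $s=1$ and that $(n/(22s))^s\leqslant N^*\leqslant(2n/s)^s+1$ for $s\geqslant2$. The lower bound comes from saddle points. A second construction gives strict local minimizers with exponent $1-1/N$, where $N$ has order $n^{s-1}$ for fixed $s\geqslant 2$. It also gives unique global minimizers with these exponents for least squares with the group MCP or group SCAD penalty. From almost every nearby starting point, PGM with a constant stepsize below $1/L$ approaches these minimizers at the rate $k^{-1/(N-2)}$.

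**Keywords** Proximal gradient method · Error bound · Łojasiewicz exponent · Sparse group Lasso · Group MCP

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}F(x)=f_1(x)+f_2(x).\tag{1}$$

The nonsmooth part is the sparse group Lasso penalty

$$f_1(x)=\sum_{J\in\mathcal J}w_J\|x_J\|+\lambda\|x\|_1,\tag{2}$$

where $\mathcal J$ partitions $\{1,\dots,n\}$ and $w_J,\lambda\geqslant0$. The smooth part is

$$f_2(x)=\tfrac12x^TQx+c^Tx,\tag{3}$$

where $Q$ is symmetric and may have negative eigenvalues. We call a group *curved* if $|J|\geqslant2$ and $w_J>0$, and we denote the number of curved groups by $s$. The penalty is polyhedral exactly when $s=0$.

### 1.1 Motivating Applications

*Example 1* When the covariates of a linear model are noisy or partly missing, the Gram matrix in the least squares loss is replaced by an unbiased estimate. In high dimension this estimate is typically indefinite [17]. With a group penalty, the objective has the form (1)–(3).

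*Example 2* To reduce the bias of the group Lasso, one solves

$$\min_x\ \tfrac12\|Ax-d\|^2+\sum_{J\in\mathcal J}P(\|x_J\|),\qquad P(t)=\int_0^t\min\{w_0,\ w(1-v/T)_+\}\,dv,\tag{4}$$

with $T>0$ and $0<w_0\leqslant w$. The case $w_0=w$ is the group MCP, and $w_0<w$ is the group SCAD [10]. Since $P$ is piecewise quadratic, the objective is piecewise of the form (1)–(3), up to constants. It is also the sum of $f_1=w_0\sum_J\|x_J\|$ and a function $f_2$ with Lipschitz gradient. We use this splitting for (4).

### 1.2 Proximal Gradient Method

Let $L$ be a Lipschitz constant of $\nabla f_2$. The PGM iteration is

$$x^{k+1}=\operatorname{prox}_{\alpha_kf_1}\bigl(x^k-\alpha_k\nabla f_2(x^k)\bigr),\qquad0<\underline\alpha\leqslant\alpha_k\leqslant\bar\alpha<1/L.\tag{5}$$

Put $r(x)=\operatorname{prox}_{f_1}(x-\nabla f_2(x))-x$ and $\partial F=\partial f_1+\nabla f_2$. The zeros of $r$ form the set $\bar X$ of stationary points. The speed of (5) near $\bar x\in\bar X$ is governed by two local inequalities. One is the error bound

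$$\operatorname{dist}(x,\bar X)\leqslant\kappa\|r(x)\|^{\gamma},\tag{6}$$

and the other is the Łojasiewicz inequality

$$|F(x)-F(\bar x)|^{1-1/N}\leqslant C\operatorname{dist}(0,\partial F(x)).\tag{7}$$

Linear convergence corresponds to $\gamma=1$ and $N=2$.

For a polyhedral penalty, (6) holds with $\gamma=1$ for two classical kinds of smooth part [18, 23]: compositions $h(Ax)$ with $h$ strongly convex, and arbitrary quadratics. Tseng [22] carried the first result over to the group Lasso. Zhang, Jiang and Luo [25] carried it over to the penalty (2), for coercive $F$, and deduced linear convergence of PGM. Later extensions include [16, 24, 26]. On the nonconvex side, Li and Pong [15] obtained the exponent $1/2$ for least squares with the coordinatewise MCP and SCAD penalties.

We ask whether the theorem of [25] extends to arbitrary quadratics, and what replaces it if not. General estimates of Łojasiewicz exponents, such as [5], give values of $N$ that are exponential in $n$. The closest sharp results known to us concern a quadratic on a single sphere or ball, where the worst exponent is $3/4$ [8, 11].

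Let $N^*(n,s)$ be the infimum of the $N>1$ for which (7) holds near every stationary point of every instance of (1)–(3) with $n$ variables and $s$ curved groups. For $n\geqslant2s$ we prove

$$N^*(n,1)=4,\qquad\Bigl(\frac n{22s}\Bigr)^s\leqslant N^*(n,s)\leqslant\Bigl(\frac{2n}s\Bigr)^s+1\quad(s\geqslant2).\tag{8}$$

Thus $N^*$ is constant for one group and has exact order $n^s$ for each fixed $s\geqslant2$.

The lower bound in (8) uses saddle points, so we treat minimizers separately. With two groups and even $n\geqslant6$, a strict local minimizer can require $N\geqslant n-2$ in (7) and $\gamma\leqslant1/(n-3)$ in (6). For fixed $s\geqslant2$ it can require $N$ of order $n^{s-1}$. The same happens at the unique global minimizer of an instance of (4). Hence the MCP and SCAD results of [15] do not extend to groups, even if $1/2$ is replaced by another constant below one.

## 2 Preliminaries

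We write $a\lesssim b$ if $a\leqslant Cb$ near the point under discussion, and $a\asymp b$ if also $b\lesssim a$. Coordinates are always real analytic and centered at that point.

Let $N\geqslant4$ be even. A critical point of a function $\Lambda$ has *type $N$* if $\Lambda$ is analytic nearby and, in suitable coordinates $(\tau,\zeta)$ with $\tau\in\mathbb R$,

$$\Lambda=\text{const}+\tau^N+q(\zeta),\tag{9}$$

where $q$ is a nondegenerate quadratic form.

**Proposition 1** *(a) At a point of type $N$ for $F$, inequality (7) fails with any smaller value in place of $N$, and (6) fails for every $\gamma>1/(N-1)$.*

*(b) If (7) holds near a local minimizer with some $N\geqslant 2$, then (6) holds near it with $\gamma=1/(N-1)$.*

*Proof* (a) By (9), the stationary point is isolated. On the curve $\zeta=0$ we have

$$\|x-\bar x\|\asymp|\tau|,\qquad F-F(\bar x)=\tau^N,\qquad\|r(x)\|\leqslant\|\nabla F(x)\|\asymp|\tau|^{N-1}.$$

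(b) By (7), the slope of $(F-F(\bar x))^{1/N}$ is bounded away from zero wherever this function is positive near $\bar x$. Ekeland's principle gives

$$\operatorname{dist}(x,\{F\leqslant F(\bar x)\})\lesssim(F(x)-F(\bar x))^{1/N}\lesssim\operatorname{dist}(0,\partial F(x))^{1/(N-1)}.$$

Points of this level set near $\bar x$ are local minimizers, so they lie in $\bar X$. Apply the estimate at $x+r(x)$, where $\operatorname{dist}(0,\partial F)\leqslant(1+L)\|r(x)\|$. □

Suppose that $\partial_\eta^2\Lambda$ is nonsingular at a critical point of an analytic function $\Lambda(\xi,\eta)$. To *eliminate* $\eta$ is to solve $\partial_\eta\Lambda=0$ locally for $\eta(\xi)$ and to form $\hat\Lambda(\xi)=\Lambda(\xi,\eta(\xi))$. We use the following standard fact.

**Proposition 2** *The critical point has type $N$ for $\Lambda$ if and only if it has type $N$ for $\hat\Lambda$.*

*Proof* Take the critical value to be zero. By the Morse lemma with parameters, $\Lambda=\hat\Lambda(\xi)+q(\eta')$ in coordinates $(\xi,\eta')$, with $q$ nondegenerate. This proves the "if" part.

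If $\Lambda$ has type $N$, the Hessian of $\hat\Lambda$ has corank one. Both functions can then be written as $v(\tau)$ plus a nondegenerate quadratic form in the other coordinates, with the same $v$. By (9) there is a regular curve, with parameter $t$, on which $\Lambda=t^N$ and $\nabla\Lambda=O(t^{N-1})$. On this curve the other coordinates are $O(t^{N-1})$. Hence $|\tau|\asymp|t|$ and $v(\tau)=t^N+O(t^{2N-2})$. So $v$ is the $N$th power of a coordinate. □

We say that an analytic function $\Lambda$ has a *valley* in coordinates $(\tau,\zeta)$, $\tau\in\mathbb R^\ell$, if $\Lambda$ and $\nabla\Lambda$ vanish on $\{\zeta=0\}$ and $\partial_\zeta^2\Lambda$ is nonsingular at the origin. The next result places the classical chain $\tau_{i+1}=\tau_i^m$ (see [12]) inside a valley.

**Proposition 3** *Let $\Lambda$ have a valley. For $i=1,\dots,\ell$, let $\iota_i$ and $o_i$ be analytic functions whose restrictions to $\{\zeta=0\}$ depend only on $\tau_i$ and vanish at $0$ to orders $1$ and $m_i\geqslant2$, respectively. Put $\iota_{\ell+1}=0$. For small $\beta>0$, the origin has type $N=2m_1\cdots m_\ell$ for*

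$$\Lambda+\beta\sum_{i=1}^\ell(\iota_{i+1}-o_i)^2.$$

*It is a strict local minimizer if $\partial_\zeta^2\Lambda$ is positive definite at the origin.*

*Proof* Put $\omega_i=\iota_{i+1}-o_i$. For small $\beta$ we can eliminate $\zeta$. The solution $\zeta(\tau)$ satisfies $\|\zeta\|\lesssim\|\partial_\zeta\Lambda\|\lesssim\beta\|\omega\|$, with constants independent of $\beta$. Therefore

$$|\Lambda|\lesssim\beta^2\|\omega\|^2,\qquad\|\omega(\tau,\zeta)-\omega(\tau,0)\|\lesssim\beta\|\omega\|.$$

For small fixed $\beta$, the reduced function is thus $\asymp\|\omega(\tau,0)\|^2$.

On $\{\zeta=0\}$, the functions $\tau_1,\omega_1,\dots,\omega_{\ell-1}$ are coordinates. On the $\tau_1$-axis of these coordinates, $\omega_\ell$ vanishes to order $N/2$. So the reduced function is $\asymp\tau_1^N+\sum_{i<\ell}\omega_i^2$. Eliminating $\omega_1,\dots,\omega_{\ell-1}$ leaves a function $\asymp\tau_1^N$, and Proposition 2 applies. If $\partial_\zeta^2\Lambda\succ0$, both eliminations are minimizations. □

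*Remark* Suppose that an instance with positive weights and $\lambda=0$ has a point $\bar x$ of type $N$, with every $\bar x_J\ne0$. Rescaling the groups produces any other positive weights. After rotating each group, we may assume that all entries of $\bar x$ are positive. Then $\lambda\|x\|_1$ is linear near $\bar x$ and can be cancelled by changing $c$. So such an example exists for all positive weights and all $\lambda\geqslant0$.

## 3 Error Bounds and Łojasiewicz Exponents

### 3.1 Upper Bounds

Define

$$D=\prod_{J\text{ curved}}2|J|.$$

For $s\geqslant1$, the arithmetic–geometric mean inequality gives $D\leqslant(2n/s)^s$.

**Theorem 1** *For problem (1)–(3), and for problem (4), inequality (7) holds near every stationary point with $N=D+1$. If $s=1$, it holds with $N=4$. For (1)–(3), the value $4$ cannot be lowered.*

The proof rests on two lemmas, proved in Appendices A and B. The first combines the description of Łojasiewicz exponents by a normalized blow-up [13] with the degree estimate of Ein and Lazarsfeld [6]. The second is an analogue of the results of [8, 11].

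**Lemma 1** *Let $V$ be an irreducible complex affine variety of degree at most $D$. Let $g_1,\dots,g_k$ be affine functions and $\Phi,x_1,\dots,x_k$ polynomials, with $d\Phi=\sum_ig_i\,dx_i$ on the smooth part of $V$. Then $|\Phi-\Phi(p)|^{D/(D+1)}\lesssim\|g\|$ on $V$ near each $p\in V$.*

**Lemma 2** *Let $F(x)=f(x)+w\|\Pi x\|$, with $f$ quadratic, $w>0$ and $\Pi$ an orthogonal projector. If $x^i\to\bar x$, $\Pi x^i\ne0$ and $\nabla F(x^i)\to0$, then $|F(x^i)-F(\bar x)|=O(\|\nabla F(x^i)\|^{4/3})$.*

*Proof of Theorem 1* If (7) fails, there is a sequence $x^i\to\bar x$ with

$$\operatorname{dist}(0,\partial F(x^i))\big/|F(x^i)-F(\bar x)|^{1-1/N}\to0.\tag{10}$$

Pass to a subsequence with a fixed sign pattern. For (4), also keep each $\|x_J^i\|$ in a fixed piece of $P$. Delete the coordinates that vanish along the sequence. All subgradients agree in the remaining coordinates, so (10) persists.

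The $\ell_1$ term is now linear, as is the norm of any group with one remaining coordinate. We may therefore assume that

$$F=f+\sum_Jw_J\|x_J\|,$$

where $f$ is quadratic, the sum runs over subsets of distinct curved groups, $|J|\geqslant2$, and $x_J^i\ne0$. We may also assume that $u_J^i=x_J^i/\|x_J^i\|$ converges for each $J$.

The points $(x^i,u^i)$ lie on the irreducible complex variety

$$V=\{(x,u):\ u_J^Tu_J=1,\ x_J=(x_J^Tu_J)u_J\ \text{ for each }J\}.$$

It is the product of an affine space and the varieties $V_J=\{(tu_J,u_J):t\in\mathbb C,\ u_J^Tu_J=1\}$.

To bound $\deg V_J$, intersect $V_J$ with $|J|$ generic affine hyperplanes. The equations become $M(t)u_J=b$, where $M(t)$ is a generic square pencil and $b$ is a generic vector. They have no solution with $\det M(t)=0$. The other solutions are determined by roots of

$$(\det M(t))^2-(\operatorname{adj}M(t)\,b)^T(\operatorname{adj}M(t)\,b),$$

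which has degree $2|J|$. Hence $\deg V\leqslant D$. (Similar counts for quadratic programs appear in [19].)

Put $\Phi=f(x)+\sum_Jw_Jx_J^Tu_J$ and $g=\nabla f(x)+(w_Ju_J)_J$, where the last vector is padded with zeros. Since $u_J^Tdu_J=0$ on $V$, we have $d\Phi=g^Tdx$ there. At $(x^i,u^i)$, the functions $\Phi$ and $g$ equal $F(x^i)$ and $\nabla F(x^i)$. Lemma 1 now contradicts (10) for $N=D+1$.

Let $s=1$ and $N=4$. If one group remains, Lemma 2 contradicts (10). If none remains, Lemma 1 with $D=1$ does so.

For sharpness, take $F(x)=\|x\|-\frac12\|x\|^2+\frac14(x_1-1)^2$ near $(1,0)\in\mathbb R^2$. In the coordinates $\sigma=\|x\|-1$ and $x_2$,

$$F=\tfrac12-\tfrac12\sigma^2+\tfrac14\bigl(\sigma-\tfrac12x_2^2+O(|\sigma|x_2^2+x_2^4)\bigr)^2.$$

Eliminating $\sigma$ leaves $\frac12+\frac18x_2^4+O(x_2^6)$, so the point has type $4$. For $n>2$, add the squares of $n-2$ unpenalized variables. □

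### 3.2 A Matching Lower Bound

**Theorem 2** *Let $s,m\geqslant2$. Suppose that $\mathcal J$ consists of $s$ groups, each of size at least $8m+6$ and with positive weight, and let $\lambda\geqslant0$. Then there is a quadratic $f_2$ for which $F$ has a stationary point of some type $N\geqslant2m^s$.*

For $n\geqslant22s$, take $m=\lfloor n/(11s)\rfloor$. This gives the lower bound in (8), which is trivial for smaller $n$.

We first construct a Lagrangian with one multiplier for each group. Its building block is the following lemma, proved in Appendix C with the Helton–Vinnikov theorem.

**Lemma 3** *For each $m\geqslant2$ there is a function*

$$\mathcal B(t_1,t_2,y)=g(y)+t_1(1-y^TP_1y)+t_2(1-y^TP_2y)$$

*with the following properties.*

*(i) The polynomial $g$ is quadratic. The matrices $P_1,P_2$ are positive semidefinite, have rank at most $4m+3$, and satisfy $P_1+P_2\succ0$.*

*(ii) At some point $(0,0,\bar y)$, the function $\mathcal B$ has a valley in coordinates $(t_1,\zeta)$. On $\{\zeta=0\}$, the sum $t_1+t_2$ vanishes to a finite order at least $m$ in $t_1$.*

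*(iii) There are affine functions $\iota(y)$ and $o(y)$ with $|\iota|\asymp|t_1|$ and $|o|\asymp|t_1+t_2|^m$ on $\{\zeta=0\}$.*

*Proof of Theorem 2* Divide the groups into pairs, with one triple if $s$ is odd. To each pair assign a copy of $\mathcal B$. Along its valley, $o$ vanishes to order at least $m^2$.

To the triple assign

$$\mathcal B(t_1,t_2,y)+\mathcal B(t_1+t_2,t_3,y').$$

Let $\zeta$ and $\zeta'$ be the transversal coordinates of the two summands. The change of variables to $(t_1,\zeta,\zeta')$ is block triangular and invertible. The sum has a valley in these coordinates, since its Hessian in $(\zeta,\zeta')$ at the base point is block diagonal with nonsingular blocks. Along this valley, $\iota(y)$ has a simple zero and $o(y')$ vanishes to order at least $m^3$.

Add the functions assigned to all pairs and to the triple, and apply Proposition 3. The added squares involve only the $y$-variables. We obtain a point $(0,\bar y)$ of type $N\geqslant2m^s$ for a function

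$$\mathcal L(t,y)=g(y)+\sum_{J\in\mathcal J}t_J\bigl(a_J-\|B_Jy\|^2\bigr),\qquad a_J\in\{1,2\},$$

where $g$ is a new quadratic polynomial. Each multiplier occurs in at most two copies of $\mathcal B$. Its quadratic form therefore has rank at most $8m+6$, and $B_J$ can be given $|J|$ rows. By Lemma 3(i), the matrix $B$ obtained by stacking the $B_J$ is injective.

Choose $R>0$ so that $g(y)+R\|By\|^2$ is strongly convex. Following the quadratic variational formula for the norm [3], define

$$\Lambda(x,t,y)=g(y)+R\|By\|^2-2x^TBy+\sum_J\Bigl(\frac{\|x_J\|^2}{R+t_J}+a_Jt_J\Bigr).$$

Eliminating $x$ gives $x_J=(R+t_J)B_Jy$ and leaves $\mathcal L$. Thus $(\bar x,0,\bar y)$, with $\bar x=RB\bar y$, has type $N$ for $\Lambda$. Stationarity in $t_J$ gives $\|\bar x_J\|=R\sqrt{a_J}>0$.

The Hessian of $\Lambda$ in $(t,y)$ is therefore positive definite at this point. Eliminating $(t,y)$ leaves $\sum_J2\sqrt{a_J}\|x_J\|$ plus a quadratic polynomial in $x$. Proposition 2 and the Remark complete the proof. □

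### 3.3 Lower Bounds at Minimizers

**Theorem 3** *Let $b,m\geqslant2$ and $p\geqslant1$. Suppose that $\mathcal J$ consists of $s=pb$ groups of size $1+(b-1)m$, and put $N=2m^{p(b-1)}$.*

*(a) For all positive weights and all $\lambda\geqslant0$, there is a quadratic $f_2$ for which $F$ has a strict local minimizer of type $N$.*

*(b) For every penalty $P$ as in (4), there are a nonsingular $A$ and a vector $d$ for which (4) has a unique global minimizer, and this minimizer has type $N$.*

The choice $p=1$ gives $N$ of order $n^{s-1}$ for fixed $s$, and $N=n-2$ for $s=2$. The choice $b=m=2$ gives $N=2^{s/2+1}$ with groups of size three.

The construction keeps $b$ groups parallel while their mean moves on the unit sphere. The details are in the next lemma, proved in Appendix D.

**Lemma 4** *Let $b,m\geqslant2$. There are a unit vector $\bar u\in\mathbb R^{1+(b-1)m}$ and a strongly convex quadratic polynomial $h$ such that*

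$$E(x_1,\dots,x_b)=h(x)+\sum_{j=1}^b\bigl(\|x_j\|-\tfrac12\|x_j\|^2\bigr)$$

*has the following properties, where $\bar x=(\bar u,\dots,\bar u)$.*

*(i) At $\bar x$, the function $E$ has a valley in coordinates $(\tau_1,\dots,\tau_{b-1},\zeta)$, with $\partial_\zeta^2E\succ0$. Each $\tau_j$ is linear in $x$.*

*(ii) There are linear functions $o_j(x)$ whose restrictions to $\{\zeta=0\}$ depend only on $\tau_j$ and vanish to order $m$.*

*(iii) $E(x)+\frac12\sum_j(\|x_j\|-1)_+^2>0$ for all $x\ne\bar x$.*

*Proof of Theorem 3* Add $p$ copies of $E$ in separate variables, and apply Proposition 3 with $\iota_j=\tau_j$. The result is

$$F_0(x)=\tilde h(x)+\sum_J\bigl(\|x_J\|-\tfrac12\|x_J\|^2\bigr),$$

with $\tilde h$ quadratic and strongly convex. It has a strict local minimizer $\bar x$ of type $N$, with $F_0(\bar x)=0$ and $\|\bar x_J\|=1$. The Remark gives (a).

For $a\geqslant1$, put $P_a(t)=\int_0^t(1-v/a)_+\,dv$ and

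$$G_a=F_0+\frac1{2a}\sum_J(\|x_J\|-a)_+^2=\tilde h-\frac{a-1}{2a}\|x\|^2+\sum_JP_a(\|x_J\|).$$

For $a$ near $1$, the quadratic part on the right is uniformly strongly convex. Up to a constant, it equals $\frac12\|Ax-d\|^2$ with $A$ nonsingular.

Fix an open ball around $\bar x$ on which $F_0>0$ except at $\bar x$. We have $G_a\geqslant F_0$ there. Outside the ball, $G_1$ is bounded away from zero, by Lemma 4(iii) and coercivity. As $a\downarrow1$, the functions $G_a$ are uniformly coercive and converge locally uniformly to $G_1$. Hence $\bar x$ is the unique global minimizer of $G_a$ for all $a>1$ close to $1$. It has type $N$ because $G_a=F_0$ near $\bar x$.

Multiplying the variables by $T/a$ and the objective by $wT/a$ turns $P_a$ into the MCP with parameters $w,T$. The group norms of the minimizer become $T/a$. Up to a constant, the SCAD penalty is this MCP plus a nonnegative function that vanishes for $t\geqslant T(1-w_0/w)$. So the same example serves for SCAD once $a$ is close enough to $1$. □

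## 4 Sublinear Convergence

The iteration (5) satisfies the usual two estimates

$$F(x^k)-F(x^{k+1})\geqslant\frac{1-\bar\alpha L}{2\bar\alpha}\|x^{k+1}-x^k\|^2,$$

$$\operatorname{dist}(0,\partial F(x^{k+1}))\leqslant(L+1/\underline\alpha)\|x^{k+1}-x^k\|.$$

Neither needs convexity of $f_2$. Suppose that a bounded sequence satisfies both, and that (7) holds with $N>2$ near a cluster point. Then the sequence converges to that point at the rate $O(k^{-1/(N-2)})$ [1, 2, 7].

For the lower bounds we use the center and stable manifold theorems [4, 20] in the following form. Let $\mathcal T$ be an analytic local diffeomorphism of $\mathbb R^n$ fixing $\bar x$. Suppose that $1$ is a simple eigenvalue of $\mathcal T'(\bar x)$ and the only one of modulus one. Then there is a locally invariant $C^1$ curve tangent to its eigenspace.

Suppose further that the other eigenvalues have modulus below one, and that $\bar x$ is stable on this curve. Then every orbit starting near $\bar x$ approaches an orbit on the curve geometrically. The starting points for which the latter orbit is constantly $\bar x$ lie on a $C^1$ hypersurface.

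**Theorem 4** *Apply PGM to (1)–(3) or to (4), with $s\geqslant1$.*

*(a) Every bounded sequence generated by (5) converges to a stationary point at the rate $O(k^{-1/(D-1)})$. For $s=1$ the rate is $O(k^{-1/2})$.*

*(b) Let $\bar x$ have type $N$, and let the stepsize be a constant $\alpha\in(0,1/L)$. There are starting points arbitrarily near $\bar x$ for which*

$$\|x^k-\bar x\|\asymp k^{-1/(N-2)}\quad\text{as }k\to\infty.\tag{11}$$

*If $\bar x$ is a local minimizer, then (11) holds for almost every starting point near $\bar x$.*

*Proof* Part (a) follows from Theorem 1 and the rate quoted above.

For (b), note that $f_1$, $f_2$ and the iteration map $\mathcal T$ are analytic near $\bar x$. Let $H(x)\succeq0$ be the average of $\nabla^2f_1$ over the segment from $x$ to $\mathcal T(x)$. The optimality condition for the proximal step gives

$$\mathcal T(x)-x=-\alpha(I+\alpha H(x))^{-1}\nabla F(x).\tag{12}$$

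The derivative $\mathcal T'(\bar x)=(I+\alpha H(\bar x))^{-1}(I-\alpha\nabla^2f_2(\bar x))$ is a product of two positive definite matrices. It is therefore diagonalizable with positive eigenvalues. Its eigenspace for $1$ is the line $\ker\nabla^2F(\bar x)$. At a local minimizer, its other eigenvalues are below one.

In the coordinates $y=(\tau,\zeta)$ of (9), equation (12) reads $y^+-y=-W(y)\nabla_yF$, with $W$ continuous and $W(0)$ symmetric positive definite. The invariant curve is tangent to the $\tau$-axis, so on it $\zeta^+-\zeta=o(|\tau^+-\tau|)$. The first component of $\nabla_yF=-W^{-1}(y^+-y)$ then gives

$$\tau^+=\tau-(c_0+o(1))\tau^{N-1},\qquad c_0=N/(W(0)^{-1})_{11}>0.$$

For small $\tau_0\ne0$, it follows that $|\tau_k|$ decreases to zero and that

$$|\tau_{k+1}|^{2-N}-|\tau_k|^{2-N}\to(N-2)c_0.$$

This proves (11) on the curve. At a local minimizer, every nearby orbit that starts off the exceptional hypersurface approaches one of these orbits geometrically. It therefore satisfies (11) as well. □

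## 5 Closing Remarks

The error bound for the sparse group Lasso does not extend to indefinite quadratics, although the error bound for polyhedral penalties does. With one curved group, a dimension-free exponent survives. With a fixed number $s\geqslant2$ of curved groups, the worst rate of a bounded PGM sequence is $k^{-1/\Theta(n^s)}$. These are worst-case statements: the data in our examples are specially chosen, and the design matrices are not normalized.

Two gaps remain. We have not determined the constant in the base of (8). At local minimizers, for fixed $s\geqslant2$, our results place the worst value of $N$ between the orders $n^{s-1}$ and $n^s$, and we do not know its exact order.

## Appendix A: Proof of Lemma 1

We may assume that $\deg V=D$ and $g(p)=0$. If $g$ vanishes identically on $V$, then $\Phi$ is constant. Otherwise let $e=\dim V\geqslant1$, and let $\bar V\subset\mathbb P^\nu$ be the projective closure. Homogenize the $g_i$ to linear forms.

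Let $\pi:Y\to\bar V$ be the normalized blow-up of the ideal generated by these forms. Thus $Y$ is the normalization of the closure of the graph of $[g_1:\dots:g_k]$, and it is finite over $\mathbb P^\nu\times\mathbb P^{k-1}$. On $Y$ the ideal defines an effective Cartier divisor $E=\sum_ja_jE_j$, where the $E_j$ are prime divisors.

Let $H$ and $M$ be the pullbacks of the two hyperplane classes. Both are nef, $H+M$ is ample, and $H-M=E$. Each intersection number $E_j\cdot H^iM^{e-1-i}$ is a nonnegative integer. For each $j$ at least one of them is positive, by ampleness. Consequently,

$$D=H^e\geqslant H^e-M^e=\sum_ja_j\sum_{i=0}^{e-1}E_j\cdot H^iM^{e-1-i}\geqslant\sum_ja_j.\tag{13}$$

Fix $y\in\pi^{-1}(p)$. Choose a Zariski neighborhood $U\subset\pi^{-1}(V)$ of $y$ on which the ideal has a generator $\psi$, and which meets only those $E_j$ that contain $y$.

At a general point of such an $E_j$, both $Y$ and $E_j$ are smooth, and $E_j$ has a local equation $t=0$. Every $g_i$ is divisible by $t^{a_j}$, and hence so is $d\Phi$. It follows that $\Phi$ is constant on $E_j\cap U$, with value $\Phi(p)$. It also follows that $\Phi-\Phi(p)$ vanishes along $E_j$ to order at least $a_j+1$.

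By (13), the rational function $(\Phi-\Phi(p))^D/\psi^{D+1}$ has order at least $D-a_j\geqslant0$ along each such $E_j$. Since $Y$ is normal, this function is regular on $U$. Also $|\psi|\lesssim\|g\|$ near $y$, because $\psi$ belongs to the ideal. Thus $|\Phi-\Phi(p)|^D\lesssim\|g\|^{D+1}$ near $y$.

Finitely many of these neighborhoods cover $\pi^{-1}(p)$. Since $\pi$ is proper, their union contains the preimage of a neighborhood of $p$. □

## Appendix B: Proof of Lemma 2

It suffices to prove the estimate along subsequences on which $u^i=\Pi x^i/\|\Pi x^i\|$ converges. We omit the index $i$ and write $g=\nabla F(x)$, $\epsilon=\|g\|$ and $Q=\nabla^2f$.

We first reduce to the case $\Pi\bar x\ne0$, using a form of the forward–backward envelope [21]. Fix $a>0$ with $a\|Q\|<1$, and put

$$\hat f(v)=\max_y\Bigl\{f(y)-\frac{\|y-v\|^2}{2a}\Bigr\},\qquad\hat F(v)=\hat f(v)+w\|\Pi v\|.$$

The function $\hat f$ is quadratic. For $v=x+awu$, the expression in braces has gradient $g$ at $y=x$, so its maximizer is $x+O(\epsilon)$. Hence

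$$\hat F(v)=F(x)+\tfrac12aw^2+O(\epsilon^2),\qquad\nabla\hat F(v)=O(\epsilon),\qquad\|\Pi v\|\geqslant aw.$$

Replacing $F$ and $x$ by $\hat F$ and $v$, we may assume that $\Pi\bar x\ne0$ and $\nabla F(\bar x)=0$.

Put $t=w/\|\Pi x\|$, $\bar t=w/\|\Pi\bar x\|$, $\delta=t-\bar t$, $\Delta=x-\bar x$ and $M=Q+\bar t\,\Pi$. Then $g=M\Delta+\delta\Pi x$. There are two cases.

*Case (a): $\Pi\bar x$ is not orthogonal to $\ker M$.* Taking the inner product of $g$ with a suitable kernel vector gives $\delta=O(\epsilon)$. Then $M\Delta=O(\epsilon)$, and

$$F(x)-F(\bar x)=\tfrac12\Delta^TM\Delta-\tfrac12\bar t\,(\|\Pi x\|-\|\Pi\bar x\|)^2=O(\epsilon^2).$$

*Case (b): $\Pi\bar x\perp\ker M$.* Every vector differs by an element of $\ker M$ from a vector orthogonal to $\Pi\ker M$. So $\ker M$ has a complement $Y$ with $Y\perp\Pi\ker M$. The form $M$ is nondegenerate on $Y$. Write $\Delta=y+z$ with $y\in Y$ and $z\in\ker M$, and put $\xi=\|\Pi z\|$.

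Consider $\Lambda(x,t)=f(x)+\frac t2\|\Pi x\|^2+\frac{w^2}{2t}$. For independent arguments $x$ and $t$, it satisfies

$$\Lambda(x,t)=\Lambda(\bar x+y,t)+\tfrac12\delta\xi^2.$$

At our points, $\Lambda=F$, $\nabla_x\Lambda=g$ and $\partial_t\Lambda=0$. Let $y(\delta)$ be the critical point of $\Lambda(\bar x+\cdot\,,\bar t+\delta)$ on $Y$, and let $F(\bar x)+\varphi(\delta)$ be its critical value. Then $y=y(\delta)+O(\epsilon)$, and

$$F(x)-F(\bar x)=\varphi(\delta)+\tfrac12\delta\xi^2+O(\epsilon^2),\qquad\varphi'(\delta)+\tfrac12\xi^2=O(\epsilon),\qquad\delta\xi=O(\epsilon).\tag{14}$$

The last relation comes from differentiating along $\ker M$. The function $\varphi$ is analytic, and $\varphi(0)=\varphi'(0)=0$.

Let $U$ be a basis matrix of $Y$, and put $S=\Pi U(U^TMU)^{-1}U^T\Pi$. This matrix is symmetric, and $\Pi(\bar x+y(\delta))=(I+\delta S)^{-1}\Pi\bar x$. Therefore

$$2\varphi'(\delta)=\|\Pi\bar x\|^2\Bigl(\sum_j\frac{p_j}{(1+\delta\nu_j)^2}-\frac1{(1+\delta/\bar t)^2}\Bigr),$$

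where the $\nu_j$ are the eigenvalues of $S$, $p_j\geqslant0$ and $\sum_jp_j=1$. If $\varphi''(0)=\varphi'''(0)=0$, this distribution has mean $1/\bar t$ and variance zero, so $\varphi\equiv0$. Thus $\varphi$ vanishes identically, or to order two or three.

By (14), $\xi^2\lesssim|\delta|+\epsilon$. Multiplying by $\xi$ gives $\xi\lesssim\epsilon^{1/3}$, and so $|\delta|\xi^2\lesssim\epsilon^{4/3}$. This finishes the proof if $\varphi\equiv0$. Otherwise $\delta^2\lesssim|\varphi'|\lesssim\xi^2+\epsilon$, which gives $|\delta|\lesssim\epsilon^{1/3}$. Then

$$|\varphi|\lesssim|\delta\varphi'|\lesssim|\delta|\xi^2+|\delta|\epsilon\lesssim\epsilon^{4/3}.\qquad\square$$

## Appendix C: Proof of Lemma 3

We use the Helton–Vinnikov theorem, in the form that settles the Lax conjecture [9, 14]:

*Let $p(\rho,\sigma)$ be a real polynomial of total degree $k$ in which $\rho^k$ has coefficient one. If $p(\cdot,\sigma)$ has only real zeros for every real $\sigma$, then $p=\det(\rho I+\sigma B+C)$ for some real symmetric $k\times k$ matrices $B$ and $C$.*

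**Step 1: A flat curve.** Choose a nonzero vector $(c_0,\dots,c_m)$ such that

$$\chi(a)=\sum_{i=0}^m\frac{2c_i}{1+(a-i)^2}$$

vanishes to order at least $m$ at $a=0$. This imposes $m$ linear conditions on $m+1$ unknowns. The summands have distinct poles, so $\chi\not\equiv0$. Let $\mathcal I=\{i:c_i\ne0\}$.

Let $M(t)$ be the block diagonal matrix with blocks

$$\begin{pmatrix}t_1-i&1\\1&t_2+i\end{pmatrix}\quad(i\in\mathcal I),\qquad t_1+t_2-j\quad(j=2,\dots,m+1).$$

Let $v$ be the vector whose corresponding parts are $|c_i|^{1/2}(1,\operatorname{sign}c_i)$ and $1$. Put $\rho=t_1+t_2$, $\sigma=t_1-t_2$ and $h_i=(4+(\sigma-2i)^2)^{1/2}$. Then

$$\Theta(t):=v^TM(t)^{-1}v=\sum_{i\in\mathcal I}\frac{4|c_i|\rho-8c_i}{\rho^2-h_i^2}+\sum_{j=2}^{m+1}\frac1{\rho-j}.$$

This function is bounded on the strip $|\rho|\leqslant1$. Define

$$\varphi(t)=\rho+\varepsilon(\Theta(t)-\Theta(0)).$$

Take $\varepsilon>0$ so small that $|\varphi-\rho|<1$ on the strip and that $\partial_{t_1}\varphi(0)$ and $\partial_{t_2}\varphi(0)$ are positive.

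On the line $\rho=0$ we have $\varphi=\varepsilon\chi(t_1)$. Near the origin, $\{\varphi=0\}$ is therefore a curve parametrized by $t_1$, on which $\rho$ vanishes to the same order as $\chi$.

**Step 2: Real zeros.** Put

$$\Delta=\prod_{i\in\mathcal I}(\rho^2-h_i^2)\prod_{j=2}^{m+1}(\rho-j),\qquad p=\Delta\varphi.$$

Then $p$ is a polynomial in $(\rho,\sigma)$ of degree $k=2|\mathcal I|+m+1$. Its leading form is $\rho^{m+1}(\rho^2-\sigma^2)^{|\mathcal I|}$.

For all but finitely many real $\sigma$, the $k-1$ zeros of $\Delta(\cdot,\sigma)$ are distinct and every $h_i>2$. The residues of $\Theta$ at $\pm h_i$ are then $2|c_i|\mp4c_i/h_i>0$, and its other residues equal one. Between consecutive poles, $\varphi$ thus runs from $+\infty$ to $-\infty$. Each of these $k-2$ intervals contains a zero.

One of the intervals contains $[-1,1]$. Since $\varphi<0$ at $\rho=-1$ and $\varphi>0$ at $\rho=1$, that interval contains at least three zeros. So all $k$ zeros of $p(\cdot,\sigma)$ are real. By continuity, this holds for every real $\sigma$.

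We may therefore write $p=\det Z(t)$, where

$$Z(t)=\rho I+\sigma B+C=t_1(I+B)+t_2(I-B)+C.$$

The leading form of $p$ shows that $B$ has eigenvalues $0,1,-1$, with multiplicities $m+1,|\mathcal I|,|\mathcal I|$. Hence $I\pm B$ are positive semidefinite of rank at most $2m+2$.

At the origin, $p=0$ and $\partial_\rho p\ne0$. So $Z(t)$ has a simple analytic eigenvalue $\nu(t)$ with $\nu(0)=0$ and $\partial_\rho\nu=1$. It follows that $\varphi=\kappa\nu$, where $\kappa$ is analytic and $\kappa(0)=\partial_\rho\varphi(0)>0$.

**Step 3: The valley.** With $y=(\eta,z)$, define

$$\mathcal B=\rho-\varepsilon\Theta(0)+2\sqrt\varepsilon\,v^T\eta-\eta^TM(t)\eta-z^TZ(t)z.$$

This has the required form, with

$$P_1=\operatorname{diag}(\partial_{t_1}M,\ I+B),\qquad P_2=\operatorname{diag}(\partial_{t_2}M,\ I-B).$$

Both matrices are positive semidefinite of rank at most $(2m+1)+(2m+2)$, and their sum is positive definite. This proves (i).

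Put $\eta'=\eta-\sqrt\varepsilon M(t)^{-1}v$. Choose an analytic orthonormal frame whose first vector is an eigenvector for $\nu(t)$, and let $(\xi,z')$ be the components of $z$ in it. Then $z^TZz=\nu\xi^2+z'^TZ'z'$, with $Z'(0)$ nonsingular. With $\mu=\kappa(t)-\xi^2$, we obtain

$$\mathcal B=\mu\nu-\eta'^TM(t)\eta'-z'^TZ'(t)z'.$$

Take as base point $t=0$, $\eta'=0$, $z'=0$, $\xi=\sqrt{\kappa(0)}$. There $\xi\ne0$ and $\partial_{t_2}\nu>0$, so $t_1$ and $\zeta=(\nu,\mu,\eta',z')$ are coordinates. Since $M(0)$ is nonsingular, the last formula exhibits a valley. On it $\varphi=0$, so Step 1 gives (ii).

On the valley, $\eta=\sqrt\varepsilon M(t)^{-1}v$ and $t_2=-t_1+O(t_1^2)$. In any $2\times2$ block, the derivative of $\eta$ at $t_1=0$ is

$$-\sqrt\varepsilon\,M^{-1}\operatorname{diag}(1,-1)M^{-1}v\ne0.$$

Hence some coordinate of $\eta$, minus its value at the base point, serves as $\iota$.

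The scalar blocks give coordinates of $\eta$ equal to $\sqrt\varepsilon/(\rho-j)$ on the valley. By partial fractions, $\rho^m/\prod_j(\rho-j)$ is an affine function of these coordinates. We take that affine function as $o$, which proves (iii). □

## Appendix D: Proof of Lemma 4

Index the coordinates of $\mathbb R^{1+(b-1)m}$ by $0$ and by the pairs $(j,i)$ with $1\leqslant j<b$ and $1\leqslant i\leqslant m$. In terms of the standard basis, put

$$\bar u=b^{-1/2}\Bigl(e_0+\sum_{j<b}e_{j,1}\Bigr),\qquad S_j=\sum_{i<m}\bigl(e_{j,i+1}e_{j,i}^T-e_{j,i}e_{j,i+1}^T\bigr).$$

The matrices $S_j$ are skew-symmetric, act on disjoint sets of coordinates, and satisfy $\|S_j\|\leqslant2$.

Let $u=\frac1b\sum_{j\leqslant b}x_j$ and $\delta_j=x_j-u$. For $j<b$, let $\tau_j=\sqrt b\,e_0^T\delta_j$ and $o_j=e_{j,m}^T\delta_j$. With $\eta=1/(10b^3)$, define

$$\rho=u-\bar u-\eta\sum_{j<b}S_j(\delta_j+\tau_j\bar u),\qquad h=\frac12\sum_{j\leqslant b}\|\delta_j\|^2+5b^2\|\rho\|^2-\frac b2.$$

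The affine map $x\mapsto(\delta_1,\dots,\delta_{b-1},\rho)$ is invertible, so $h$ is strongly convex.

*Proof of (i).* Let $\pi_j$ be the component of $x_j$ orthogonal to $u$, and put $\Sigma=\sum_{j\leqslant b}\|\pi_j\|^2$. The identity $\sum_j\|x_j\|^2=b\|u\|^2+\sum_j\|\delta_j\|^2$ gives

$$E=\sum_{j\leqslant b}\Bigl(\|x_j\|-\frac{x_j^Tu}{\|u\|}\Bigr)-\frac b2(\|u\|-1)^2+5b^2\|\rho\|^2.\tag{15}$$

As $x\to\bar x$, the first sum is $(\frac12+o(1))\Sigma$. We show that the negative term is dominated by the other two.

For $j<b$ put $z_j=\delta_j-\tau_ju$. Its component orthogonal to $u$ is $\pi_j$, and $e_0^Tz_j=-\tau_je_0^T\rho$. Since $e_0^Tu\to b^{-1/2}$, these facts give

$$\|\pi_j\|\leqslant\|z_j\|\leqslant2\sqrt b\,\|\pi_j\|+o(\|\rho\|).\tag{16}$$

The definition of $\rho$ can be rewritten as

$$u-\bar u=\rho+\eta\sum_{j<b}S_jz_j+\eta\sum_{j<b}\tau_jS_j(u+\bar u).\tag{17}$$

Take the inner product with $u+\bar u$. The last sum contributes nothing, by skew-symmetry. Dividing by $\|u\|+1$ and using (16), we get near $\bar x$

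$$\bigl|\|u\|-1\bigr|\leqslant\|\rho\|+2\eta\sum_{j<b}\|z_j\|\leqslant2\|\rho\|+4\eta b\sqrt\Sigma.$$

The negative term in (15) is thus at most $4b\|\rho\|^2+16\eta^2b^3\Sigma$ in absolute value, and $16\eta^2b^3\leqslant1/50$. Hence $E\asymp\Sigma+\|\rho\|^2$.

Let $\zeta$ consist of $\rho$ and of all entries of $z_1,\dots,z_{b-1}$ other than those with index $0$. To first order, $\delta_j=\tau_j\bar u+z_j$ and $e_0^Tz_j=0$. So $(\tau,\zeta)$ are coordinates. By (16) and $\sum_{j\leqslant b}\pi_j=0$, we have $E\asymp\|\zeta\|^2$. This proves (i).

*Proof of (ii).* On $\{\zeta=0\}$ all $z_j$ vanish, and (17) becomes the Cayley transform

$$u=2\Bigl(I-\eta\sum_{j<b}\tau_jS_j\Bigr)^{-1}\bar u-\bar u.$$

The entry $e_{j,m}^TS_j^ke_{j,1}$ is zero for $k<m-1$ and one for $k=m-1$. Therefore $o_j=\tau_je_{j,m}^Tu$ depends only on $\tau_j$, and

$$o_j=2b^{-1/2}\eta^{m-1}\tau_j^m+O(\tau_j^{m+1}).$$

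*Proof of (iii).* Put $\Delta^2=\sum_{j\leqslant b}\|\delta_j\|^2$. The function in (iii) equals

$$\tfrac12\Delta^2+5b^2\|\rho\|^2-\tfrac12\sum_j(1-\|x_j\|)_+^2.\tag{18}$$

The numbers $a_j=\bar u^T\delta_j$ sum to zero, so at most $b-1$ of them are positive. Thus

$$\sum_j(-a_j)_+^2\leqslant\Bigl(\sum_j(a_j)_+\Bigr)^2\leqslant(b-1)\sum_j(a_j)_+^2,$$

which implies $\sum_j(-a_j)_+^2\leqslant(1-1/b)\Delta^2$.

From $\|x_j\|\geqslant\bar u^Tx_j$ we get $(1-\|x_j\|)_+\leqslant(-a_j)_++\|u-\bar u\|$. Young's inequality then gives

$$\sum_j(1-\|x_j\|)_+^2\leqslant(1-b^{-2})\Delta^2+b(b+1)\|u-\bar u\|^2.$$

Finally, $\|u-\bar u\|\leqslant\|\rho\|+4\eta b\Delta$ by the definition of $\rho$. Substituting these bounds shows that (18) is at least $\Delta^2/(4b^2)+3b^2\|\rho\|^2$. This is positive unless $x=\bar x$. □
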